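# WARM-STARTED DISCRETE GREEDY WIRE-SIZING CAN TAKE EXPONENTIAL TIME

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The greedy wire-sizing algorithm GWSA reduces the weighted Elmore delay of a routing tree by re-sizing its segments one at a time, from the source downward. For continuous widths, Chu and Wong proved that it converges linearly from every starting solution. They therefore recommended a warm start: when the sink weights change slightly, keep the previous solution instead of resetting to minimum width. We show that this guarantee fails exponentially for discrete widths, for which GWSA was first designed. As in their model, each segment has its own resistance and capacitance coefficients. For every finite library of two or more widths, we construct trees with $n$ segments and one branch point on which GWSA takes $2^{\Omega(n)}$ iterations. The starting solution is the unique optimum for arbitrarily close sink weights. For a fixed library this is tight up to the constant in the exponent, whereas resetting never takes more than $O(n)$ iterations. We also prove that predicting the output of warm-started discrete GWSA is PSPACE-complete.

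## 1. INTRODUCTION

Wire-sizing is a standard way to reduce interconnect delay. Its basic problem is to choose the segment widths of a routing tree so as to minimize a weighted sum of sink delays. Lagrangian relaxation handles other objectives, such as maximum delay, by solving this problem many times with slowly changing weights [1]. It thus matters whether the answer to one problem is a safe starting point for the next.

In [5], Cong and Leung introduced GWSA for widths taken from a finite library. When started at minimum width, the algorithm only widens segments. With $n$ segments and $g$ widths it therefore stops within $n(g-1)+1$ iterations, although not always at an optimum. In [2], Chen and Wong adapted it to continuous widths.

In [3], Chu and Wong showed that the continuous version needs no special starting solution. From any start it reaches relative precision $\epsilon$ in $O(\log\frac1\epsilon)$ iterations, with a constant that depends on the electrical data and width bounds. By not resetting between consecutive problems, they saved 57.7% of the run time of Lagrangian relaxation. Their analysis leaves open whether the original discrete algorithm also remains fast without resetting.

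In this paper, we show that it does not. For any finite library with at least two widths, however finely spaced, an arbitrarily small change of sink weights can cause $2^{\lfloor n/48\rfloor}$ iterations (Theorem 1). In this example the run ends at the optimum, which resetting finds immediately. For two-width libraries and a different starting solution, the delay also stays a constant factor above its final value for exponentially many iterations (Theorem 2). Finally, it is PSPACE-complete to decide which width a warm-started run gives to a specified segment (Theorem 3). In contrast, with two widths the delay is a quadratic function of 0–1 variables with non-positive mixed coefficients, so an optimal solution can be found by one minimum cut [12].

These are worst-case results in the model of [3]. They use finely tuned coefficients, with a ratio of resistance to capacitance that varies between segments. For two widths, we show that some such variation is necessary.

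The closest earlier lower bounds concern general local search. Symmetric threshold networks can take exponential time under steepest descent [8] and under sequential updating [7]. Such networks can simulate polynomial-space computation [11], and the outcome of several local search algorithms is PSPACE-complete to predict [6, 13]. Exponential examples are also known for very sparse interaction graphs [4, 9, 10]. From this literature we borrow two ideas: a counter with geometrically growing weights, and the use of a counter to iterate a circuit.

Those constructions choose their interactions freely, which wire-sizing does not allow. Two segments interact exactly when one is an ancestor of the other. The strength is the product of a resistance and a capacitance, and the sign is always the same: widening one segment can only encourage others to widen. The order of updates is also prescribed. We know of no earlier superpolynomial lower bound for GWSA. Our approach is to let the branches of the tree exchange messages through their total capacitance, with the amplitude and duration of a pulse serving as its address.

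Section 2 defines the problem and the algorithm. Section 3 shows how GWSA can execute a simple kind of program, and Section 4 derives the three theorems. Section 5 gives two situations in which a warm start is safe.

## 2. THE DISCRETE WEIGHTED SINK DELAY PROBLEM AND GWSA

A routing tree has a driver resistance $R_D$, segments $W_1,\dots,W_n$, and a sink at each leaf. Each sink has a load capacitance and a weight $\lambda_k\ge0$, where $\sum_k\lambda_k=1$. At width $x_i$, segment $W_i$ has resistance $r_i/x_i$ and capacitance $c_ix_i+f_i$. Widths come from a library $\{w_1<\dots<w_g\}$ of positive rationals, with $g\ge2$. We write $x^{\min}$ for the solution in which every width is $w_1$.

Let $ans(i)$ and $dec(i)$ index the proper ancestors and descendants of $W_i$. Let $\mu_i$ be the total weight of the sinks below $W_i$. Define

$$R_i(x)=R_D+\sum_{j\in ans(i)}\frac{\mu_jr_j}{x_j},\qquad C_i(x)=\frac{f_i}{2}+\sum_{j\in dec(i)}(c_jx_j+f_j)+(\text{sink loads below }W_i).$$

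If $\Gamma(x)$ is the total capacitance of the wires and sinks, the weighted Elmore delay is

$$D(x)=R_D\Gamma(x)+\sum_i\frac{\mu_ir_i}{x_i}\Big(\frac{c_ix_i}{2}+C_i(x)\Big).$$

The part of $D$ that depends on $x_i$ is $c_ix_iR_i+\mu_ir_iC_i/x_i$. Put

$$Q_i(x)=\frac{\mu_ir_i\,C_i(x)}{c_i\,R_i(x)}.$$

Then a width $w'>w$ is strictly better than $w$ for $W_i$ exactly when $Q_i>ww'$. An *optimal local re-sizing* gives $W_i$ the width $w_k$ for which

$$w_{k-1}w_k<Q_i\le w_kw_{k+1}\qquad(w_0=0,\ w_{g+1}=\infty).$$

This breaks ties toward the smaller width. No ties occur in our examples.

**ALGORITHM GWSA (discrete widths):**

S1. Take a starting solution $x$.

S2. Traverse the tree top-down, applying optimal local re-sizing to each segment.

S3. If some width changed, go to S2.

One execution of S2 is an *iteration*. The next lemma records the known upper bounds. The second is a consequence of the dominance property of [5].

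**Lemma 1** *GWSA stops within $g^n$ iterations from any start, and within $n(g-1)+1$ iterations from $x^{\min}$.*

**Proof:** Each change either lowers $D$, or preserves $D$ and lowers a width. So no solution recurs.

Each $Q_i$ is independent of $x_i$ and non-decreasing in the other widths. Hence, if no local re-sizing would narrow a segment, the same is true after any local re-sizing. This holds at $x^{\min}$, so from there the widths only increase. □

## 3. EXECUTING A PROGRAM WITH GWSA

In this section, we first turn local re-sizing into a threshold rule (Lemma 2). We then use paths of segments as devices that we call ladders (Lemma 3), and make ladders execute programs (Lemma 4).

A *broom* is a tree consisting of a path from the source, the *trunk*, and $M\ge2$ paths, the *legs*, which run from the end of the trunk to the sinks. We give it $R_D=1$, unit sink loads, $f_i=0$, and uniform weights $\lambda_k=1/M$. Thus $\mu_i=1$ on the trunk and $\mu_i=1/M$ on the legs.

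Call $W_i$ *narrow* if $x_i=w_1$ and *wide* if $x_i=w_2$, and write $z_i=0$ and $z_i=1$ respectively. Given a *mass* $m_i>0$ and a number $h_i$ for each segment, define

$$\varphi_i(z)=\sum_{j\in dec(i)}m_jz_j+\sum_{j\in ans(i)}\frac{\mu_i}{\mu_j}m_jz_j-h_i,$$

$$\Psi(z)=\sum_i\frac{m_i}{\mu_i}z_i\Big(h_i-\sum_{j\in dec(i)}m_jz_j\Big).$$

**Lemma 2** *Fix a broom, a library, and the numbers $m_i,h_i$. For all sufficiently small $\varepsilon>0$ there are positive coefficients $r_i,c_i=O(\varepsilon)$ with the following properties.*

*(a) For every solution $x$, $Q_i(x)=w_1w_2(1+O(\varepsilon))$. In particular, only $w_1$ and $w_2$ can be locally optimal.*

*(b) For $x\in\{w_1,w_2\}^n$, $Q_i(x)-w_1w_2$ has the sign of $\varphi_i(z)+O(\varepsilon)$.*

*(c) For $x\in\{w_1,w_2\}^n$, $D(x)-D(x^{\min})=\frac{\varepsilon^2}{M}\big(\Psi(z)+O(\varepsilon)\big)$.*

**Proof:** Set $c_i=\varepsilon m_i/(w_2-w_1)$. This determines $C_i^0=C_i(x^{\min})=M\mu_i+O(\varepsilon)$. The value $R_i^0=R_i(x^{\min})$ depends only on the ancestors of $W_i$, so we can define the $r_i$ top-down by

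$$\mu_ir_i\Big(\frac1{w_1}-\frac1{w_2}\Big)=\rho_i,\qquad\text{where }\ \rho_i=\frac{\varepsilon m_iR_i^0}{C_i^0+\varepsilon h_i}.$$

Then

$$R_i^0=\prod_{j\in ans(i)}\Big(1+\frac{w_2}{w_2-w_1}\cdot\frac{\varepsilon m_j}{C_j^0+\varepsilon h_j}\Big)=1+O(\varepsilon),\qquad \rho_i=\frac{\varepsilon m_i}{M\mu_i}(1+O(\varepsilon)).\tag{1}$$

Part (a) follows from

$$\frac{Q_i(x)}{w_1w_2}=\frac{C_i(x)\,R_i^0}{(C_i^0+\varepsilon h_i)\,R_i(x)}.\tag{2}$$

For (b), substitute $C_i(x)=C_i^0+\varepsilon\sum_{dec(i)}m_jz_j$ and $R_i(x)=R_i^0-\sum_{ans(i)}\rho_jz_j$ on the right of (2). The numerator minus the denominator, divided by $\varepsilon R_i^0$, is

$$\sum_{j\in dec(i)}m_jz_j+\sum_{j\in ans(i)}\frac{m_i\rho_j}{\rho_i}z_j-h_i.$$

By (1), this is $\varphi_i(z)+O(\varepsilon)$.

For (c), pass from $x^{\min}$ to $x$ by widening segments in bottom-up order. Widening $W_i$ changes the delay by

$$\varepsilon m_iR_i^0-\rho_iC_i(x)=\varepsilon\rho_i\Big(h_i-\sum_{j\in dec(i)}m_jz_j\Big).$$

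Sum over the wide segments and apply (1). □

For a fixed library, these formulas bound all the hidden constants, and the required size of $1/\varepsilon$, by a fixed polynomial in $n$ and $\max_i\{m_i,1/m_i,|h_i|\}$. For rational data, they also give the coefficients in time polynomial in the bit lengths of the data and of $\varepsilon$.

We now describe what the legs will do. A *ladder* has a sign $s\in\{+1,-1\}$ and finitely many rungs, numbered from 1. Rung $\ell$ has a non-negative integer mass and a threshold $\theta_\ell\in\mathbb Z+\frac12$. At *position* $p$, rungs $1,\dots,p$ are *on* and the others are *off*. The *signal* of a system of ladders is

$$S=\sum_{\text{ladders}}s\cdot(\text{total mass of the rungs that are on}).$$

All positions start at 0. In one *step*, all ladders read the current signal $S$, and each moves as follows.

* If rung $p+1$ exists and $sS>\theta_{p+1}$, it climbs to position $p+1$.
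* Otherwise, it decreases $p$ repeatedly as long as $p>0$ and $sS<\theta_p$.

So a ladder climbs at most one rung per step, but may fall any distance. The top-down order of GWSA produces exactly this asymmetry.

**Lemma 3** *Fix a library and $\delta>0$. Consider a ladder system in which both signs occur. Suppose it has $N$ rungs in total, and the products $s\theta_\ell$ take $P$ distinct values. One can construct in polynomial time a broom with $P$ trunk segments and one leg segment per rung, and a solution $x^\circ$, such that the following hold.*

*(a) Under the uniform weights $\lambda$, iteration $t$ of GWSA from $x^\circ$ performs step $t$ of the system. Here on/off is represented by wide/narrow for a positive ladder, and by narrow/wide for a negative ladder.*

*(b) $x^\circ$ is the unique optimum, and the output of GWSA from every start, for weights $\lambda^\circ$ satisfying $|\lambda_k^\circ/\lambda_k-1|\le\delta$ for all $k$.*

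**Proof:** Use one leg per ladder, with rung 1 next to the sink and the top rung next to the trunk. Put $\eta=1/(8N)$ and $\gamma=\eta/N$. A leg segment gets the mass of its rung plus $\eta$. A trunk segment gets mass $\gamma$. Let $m^-$ be the total mass of the segments in negative legs.

Let $\tau_1<\dots<\tau_P$ be the values of $s\theta_\ell$. The $q$-th trunk segment gets $h=m^-+\tau_q$. A rung $\ell$ with $s\theta_\ell=\tau_q$ gets

$$h_\ell=\frac{\gamma}{M}\Big(q-\frac12\Big)+\begin{cases}\sum_{j<\ell}m_j&\text{if }s=+1,\\ \sum_{j>\ell}m_j&\text{if }s=-1,\end{cases}\tag{3}$$

where the sums are within its own leg. Apply Lemma 2. Let $x^\circ$ have all rungs off, with trunk segment $q$ wide if $\tau_q<0$ and narrow otherwise.

Consider an iteration that begins with the legs representing a configuration of signal $S$.

*The trunk.* The total mass of the wide leg segments is within $N\eta=1/8$ of $m^-+S$. The whole trunk has mass $P\gamma\le1/8$. So for trunk segment $q$, the value $\varphi$ is within $1/4$ of $S-\tau_q$. Since $|S-\tau_q|\ge1/2$, for small $\varepsilon$ this segment becomes wide exactly when $S>\tau_q$. If $u$ is the resulting number of wide trunk segments, then $u\ge q$ exactly when $S>\tau_q$.

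*The legs.* Within one leg, let $y_j$ be 1 if rung $j$ is currently on, and 0 otherwise. For either sign, (3) gives

$$s\varphi_\ell=E_\ell+s\frac{\gamma}{M}\Big(u-q+\frac12\Big),\qquad E_\ell=\sum_{j>\ell}m_jy_j-\sum_{j<\ell}m_j(1-y_j).$$

The term added to $E_\ell$ has absolute value between $\gamma/(2M)$ and $\eta/2$. It is positive exactly when $sS>\theta_\ell$. Hence, for small $\varepsilon$, re-sizing sets the rung on if $E_\ell\ge\eta$, and off if $E_\ell\le-\eta$. If $E_\ell=0$, it sets the rung on exactly when $sS>\theta_\ell$.

GWSA visits the rungs in decreasing order. Let $p$ be the old position.

Case 1) $\ell>p+1$. All higher rungs are off, and so is rung $p+1$. Thus $E_\ell\le-\eta$, and the rung stays off.

Case 2) $\ell=p+1$. Here $E_\ell=0$, so the rung turns on exactly when $sS>\theta_{p+1}$.

Case 3) $\ell\le p$. All lower rungs are on. If some higher rung is now on, then $E_\ell\ge\eta$ and the rung stays on. Otherwise $E_\ell=0$, and it turns off exactly when $sS<\theta_\ell$.

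This is the ladder rule, which proves (a).

For (b), decrease $\delta$ if necessary so that it is rational, $\delta<1$, and $(1+\delta)w_1<w_3$. Suppose there are $M_+$ positive and $M_-$ negative legs. To obtain $\lambda^\circ$, multiply the weight of each positive leg by $1-\delta M_-/M$, and that of each negative leg by $1+\delta M_+/M$. The weights still sum to 1.

On the legs, $Q_i$ is multiplied by the corresponding factor and by $1+O(\varepsilon)$. By Lemma 2(a), for small $\varepsilon$, "off" is then the unique best width of every leg segment, whatever the other widths are. On the trunk, $Q_i$ is unchanged, so the analysis above applies with $S=0$. Therefore $x^\circ$ is the only solution that no single re-sizing improves. This proves (b).

All the margins used are at least inverse polynomial in $N$. So $\varepsilon$ can be chosen with polynomially many bits. □

Next we define programs. A *message* is a pair of integers $(a,d)$ with *amplitude* $1\le a\le A$ and *duration* $d\ge2$. A *program* consists of an initial message and *units* $1,\dots,J$. Unit $j$ is a list of one to three *instructions* $(e,i,e')$, where the *cue* $e$ and the *output* $e'$ are messages and $0\le i<j$.

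A unit executes its instructions in order. Its next instruction, if any remains, is *pending*. Executing $(e,i,e')$ returns units $1,\dots,i$ to their initial state, which we call *fresh*, and then sends $e'$.

A message $(a,d)$ *reaches* an instruction with cue $(a',d')$ if $a'\le a$ and $d'\le d$. The program is *proper* if every message sent in its run satisfies one of the following conditions.

* It reaches no pending instruction. The run then ends.
* It reaches exactly one pending instruction, whose cue equals the message and whose unit is not the sender. That instruction is executed next.

The run is finite, because the vector of the units' progress, read from unit $J$ downward, increases lexicographically.

To turn a program into ladders, first add a unit $J+1$ with one instruction. This instruction has no cue, has $i=0$, and outputs the initial message. Give every unit a positive and a negative ladder. Let $V_j$ be the total mass of the ladders of units $1,\dots,j$, and define

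$$H_1=A,\qquad H_{j+1}=H_j+V_j+1.$$

Consider an instruction $((a,d),i,(a',d'))$ of unit $j$. Its *script*, of length $L=2d'+4$, is

$$(v_0,v_1,\dots,v_L)=(0,\,-H_{i+1},\,H_{i+1},\,0,\,\underbrace{a',\dots,a'}_{d'},\,\underbrace{-a',\dots,-a'}_{d'},\,0).$$

The unit's ladder of sign $s$ has one *block* per instruction, in order. From the bottom, the block consists of:

1. $d$ *guard* rungs, of mass 0 and threshold $a-\frac12$;
2. if $s=+1$, a further $d$ *waiting* rungs, of mass 0 and threshold $-H_j-\frac12$;
3. $L$ *script* rungs of threshold $-H_j-\frac12$, the $\ell$-th having mass $\max\{0,s(v_\ell-v_{\ell-1})\}$.

Unit $J+1$ has only script rungs. The definition is not circular, since $i+1\le j$. Each instruction of unit $j$ contributes mass at most $8H_j$, so $H_{j+1}\le26H_j$. All masses and thresholds therefore have $O(J+\log A)$ bits.

A ladder is *at rest* if it is at the top of the block last executed by its unit, or at position 0 if the unit is fresh. When both ladders of a unit are at rest, they contribute 0 to the signal. When both have climbed $\ell$ script rungs of a block, they contribute $v_\ell$.

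**Lemma 4** *The ladder system of a proper program executes its instructions in order, beginning with the added one. An instruction with output $(a',d')$ takes $2d'+4$ steps. The signals read in these steps are zero, a negative number, a positive number, zero, $d'$ copies of $a'$, and $d'$ copies of $-a'$. After the run ends, all ladders come to rest and remain there.*

**Proof:** Call a ladder *listening* if it is at rest, or has climbed some but not all of the guards of its next block. A listening ladder of unit $j$ behaves as follows.

* If $sS<-H_j$, it falls to position 0.
* If the unit has a pending cue of amplitude $a$ and $sS\ge a$, it climbs one guard.
* In all other cases, it returns to rest.

A ladder of unit $j$ whose next rung is a waiting or script rung climbs whenever $|S|\le H_j$.

Say that the system is *ready* for an instruction if both ladders of its unit are just below its script rungs and all other ladders are listening. The signal is then 0. Initially, the system is ready for the added instruction.

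Suppose it is ready for an instruction $(e,i,(a',d'))$ of unit $j$, and put $H=H_{i+1}$. Every signal below has absolute value at most $H\le H_j$. So both ladders of unit $j$ climb in every step. We follow the other ladders.

*Step 1* reads 0. They all return to rest.

*Step 2* reads $-H$. The positive ladders of units $1,\dots,i$ fall to 0, and the other positive ladders stay at rest. Each negative ladder climbs at most one guard. It is still listening, because every cue has duration at least 2.

*Step 3* reads $H-X$, where $X$ is the mass that is on in the negative ladders of units $1,\dots,i$. If $i=0$, then $X=0$. Otherwise $X\le V_i$, so $H_i<H-X\le H$. Thus these negative ladders fall to 0, and the other negative ladders return to rest. Each positive ladder climbs at most one guard. The ladders of units $1,\dots,i$ now represent fresh units.

*Step 4* reads 0. All ladders outside unit $j$ return to rest.

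*The last $2d'$ steps* read $d'$ copies of $a'$ and then $d'$ copies of $-a'$. To see this, we check that only rungs of mass 0 change outside unit $j$. Ladders with no pending cue, or with a pending cue of amplitude above $a'$, stay at rest. Ladders whose pending cue has duration above $d'$ cannot complete their guards, and keep listening. By properness, at most one unit remains, and its cue is $(a',d')$. Its positive ladder climbs the guards during the first $d'$ steps and the waiting rungs during the next $d'$. Its negative ladder climbs the guards during those last $d'$ steps.

Unit $j$ is now at rest at the top of its block. If the message reached an instruction, the system is ready for it. If not, the next step reads 0 and puts all ladders at rest, where they stay. □

## 4. LOWER BOUNDS FOR GWSA

Our first program is a binary counter. One additional ladder makes the run end at the optimum.

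**Theorem 1** *For every library with at least two widths, every $\delta>0$ and every integer $K\ge1$, there are a broom with at most $48K$ segments, weights $\lambda^\circ$ and $\lambda$ with $|\lambda_k^\circ/\lambda_k-1|\le\delta$ for all $k$, and a solution $x^\circ$ such that:*

*(a) $x^\circ$ is the unique optimum for $\lambda^\circ$, and $x^{\min}$ is the unique optimum for $\lambda$;*

*(b) under $\lambda$, GWSA started from $x^\circ$ reaches $x^{\min}$, but only after more than $2^K$ iterations.*

*Hence, for a fixed library, the worst-case number of iterations on trees with at most $n$ segments is $2^{\Theta(n)}$.*

**Proof:** Write $[k]$ for the message $(k,2)$, and let $A=K+1$. The initial message is $[1]$. Unit 1 has the single instruction $([1],0,[2])$. For $2\le k\le K$, unit $k$ has the instructions

$$([k],\,k-1,\,[1]),\qquad([k],\,0,\,[k+1]).$$

Suppose $[1]$ is sent while units $1,\dots,k$ are fresh. By induction on $k$, these units execute $T_k$ instructions, are left with none pending, and finally send $[k+1]$. Here $T_1=1$ and $T_k=2T_{k-1}+2$. Whenever $[k]$ is sent, the units below $k$ have nothing pending, and the cues of the units above $k$ are not reached. So the program is proper. By Lemma 4, it lasts at least $8T_K>2^K$ steps.

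Let $V$ be the total mass of its ladders. Add a negative ladder with two rungs, both of threshold $K+\frac12$. The first has mass 0 and the second has mass $B$. In the enlarged system, let $\Theta$ be the largest absolute value of a threshold, and let $P$ be as in Lemma 3. Neither depends on $B$. Set

$$G=V+\Theta+2,\qquad B=4PG,$$

and apply Lemma 3. There are $22(2K-1)+16+2=44K-4$ rungs, and $P\le4K+3$. So there are fewer than $48K$ segments.

*The run.* The new ladder contributes nothing to the signal until it reads two consecutive values that are at most $-(K+1)$. By Lemma 4, this first happens at the end of the final message $[K+1]$. Until then its second rung is a wide segment, and some ladder moves in every step.

From then on, $S\le V-B<-\Theta$. So the new ladder stays at its top, all positive ladders fall to 0, and all negative ladders climb to their tops. Every leg segment and every trunk segment becomes narrow. This proves (b).

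*The optimum.* The claim about $\lambda^\circ$ is Lemma 3(b). For $\lambda$, by Lemma 2(a) and (c), it suffices to show that $\Psi(z)\ge\gamma\eta/2$ for all $z\ne0$, and to take $\varepsilon$ small.

By (3), a positive leg contributes at least $\frac\gamma2\sum_\ell m_\ell z_\ell$ to $\Psi$. So does a negative leg, because

$$\sum_\ell m_\ell z_\ell\Big(\sum_{j>\ell}m_j-\sum_{j<\ell}m_jz_j\Big)=\sum_{j<\ell}m_jm_\ell\,z_j(1-z_\ell)\ge0.$$

Let $Y$ be the total mass of the wide leg segments, and let $u$ be the number of wide trunk segments. Adding the trunk terms gives

$$\Psi(z)/\gamma\ \ge\ Y/2+u\,(m^--Y-\Theta-1).$$

Case 1) $Y\le m^--\Theta-2$. The right side is at least $Y/2+u\ge\eta/2$.

Case 2) $Y>m^--\Theta-2$. Then $Y>B-G$. Also $Y\le m^-+V+1$. So the right side is at least $(B-G)/2-PG\ge1$.

This proves (a). The last claim follows from (b) and Lemma 1. □

These trees are easy for the continuous algorithm. Their wire resistances and capacitances are $O(\varepsilon)$ relative to the driver and the loads, so the convergence ratio $\alpha$ of [3] is $O(\varepsilon)$ for the width interval $[w_1,w_g]$.

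Precision in [3] is measured by the relative error of the widths. In Theorem 1 this error stays at $w_2/w_1-1$ for $2^K$ iterations. The delay is close to optimal throughout, as it must be when the start is optimal for nearby weights. If other starts are allowed, the delay can also stay far from its final value.

**Theorem 2** *For every library $\{1,\omega\}$ with $\omega>1$ and every integer $K\ge1$, there are a tree with at most $48K+2$ segments and a starting solution with the following property. GWSA ends at $x^{\min}$, but after each of its first $2^K$ iterations the delay is at least*

$$\Big(1+\frac{\sqrt\omega}{80}\Big(1-\frac1\omega\Big)^2\Big)D(x^{\min}).$$

**Proof:** Take the broom $T$ of Theorem 1 with weights $\lambda$, and with $\varepsilon$ so small that its total wire resistance is at most 1. Let $\Gamma$ denote the total capacitance of $T$. Choose $\Gamma_0$ larger than the minimum of $\Gamma$ and smaller than all its other values.

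Between the driver and $T$, insert two segments $Z_1,Z_2$ in this order, without fringing capacitance. Give both the resistance coefficient $r=\sqrt\omega/4$, and set

$$R_D=1-\frac{2r}{\omega},\qquad c_2=\frac{r\Gamma_0}{\omega-r},\qquad c_1=\frac{r(c_2\omega+\Gamma_0)}{\omega R_D}.$$

Start with $Z_1,Z_2$ wide and $T$ at $x^\circ$. While both are wide, $T$ sees an upstream resistance of exactly 1, and

$$Q_{Z_1}=\omega\,\frac{c_2\omega+\Gamma}{c_2\omega+\Gamma_0},\qquad Q_{Z_2}=\omega\,\frac{\Gamma}{\Gamma_0}.$$

So they stay wide, and $T$ runs as in Theorem 1, until all of $T$ is narrow. The next iteration narrows $Z_1$ and then $Z_2$. This only lowers the other values $Q_i$, so the run ends there.

Narrowing $Z_2$ would already reduce the delay if $Z_1$ were still wide. Narrowing $Z_1$ adds resistance $r(1-1/\omega)$ above it. Hence narrowing $Z_2$ reduces the delay by at least

$$r(1-1/\omega)\,c_2(\omega-1)\ \ge\ \omega\Gamma_0(1-1/\omega)^2/16.$$

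Since $r\le\omega/4$ and $R_D\ge1/2$, we have $c_2\le4r\Gamma_0/(3\omega)\le\Gamma_0/3$ and $c_1\le2\Gamma_0/3$. The final delay is at most the total resistance times the total capacitance, which is at most $(2+2r)\cdot2\Gamma_0\le5\sqrt\omega\,\Gamma_0$. As the delay never increases during the run, the bound follows. □

For the last theorem we use the following result [6, Lemma 7]. Given a circuit $F:\{0,1\}^K\to\{0,1\}^K$, a string $b$ and an index $k_0$, it is PSPACE-complete to decide whether bit $k_0$ of the iterate $F^{2^K}(b)$ is 0.

**Theorem 3** *Fix a library with at least two widths and $\delta>0$. Given a tree with rational data, a starting solution and a segment, it is PSPACE-complete to decide whether that segment has width $w_2$ when GWSA stops. Hardness holds even for brooms whose starting solution is the unique optimum for weights within relative distance $\delta$ of the given ones.*

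**Proof:** GWSA can be run in polynomial space, since it stores only the current widths. For hardness, we construct a proper program of polynomial size that iterates $F$.

We refer to messages by name. If there are $A$ messages in all, encode the $\nu$-th as $(\nu,A+2-\nu)$. A message then reaches only instructions whose cue equals it.

*Cells.* A cell $v$ has, for each $\beta\in\{0,1\}$, a unit with the instructions

$$(\mathit{write}(v,\beta),\,0,\,\mathit{written}(v,\beta)),\qquad(\mathit{read}(v),\,0,\,\mathit{found}(v,\beta)).$$

It also has four one-instruction units, which forward the *written* and *found* messages to successor messages of our choice. These ensure that no unit sends to itself. A fresh cell can be written once and then read once. Only the unit that was written responds to the read.

*Evaluating $F$.* Build $F$ from two-input NAND gates and one-input copy gates, so that each input of $F$ feeds exactly one gate, a copy gate. Fan out the outputs to obtain $K$ copies $O_1,\dots,O_K$ of the output string and one extra copy of bit $k_0$. Give each wire leaving a gate its own cell.

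Choose the successor messages so that the gates are processed in topological order. A copy gate reads its input. A NAND gate reads its first input, and reads the second only if the first is 1. In either case, the last *found* message determines the value $\beta$ of the gate. It starts a chain that writes $\beta$ into each outgoing cell and then passes to the next gate. Call the first message of this routine *start*, and let the routine end by sending $\mathit{tick}_1$.

*Registers.* The input of $F$ is held in one of the registers $I_1,\dots,I_K$, each of $K$ cells. The $\ell$-th cells of all registers share their *read* message and the successors of their *found* messages. Together they act as input wire $\ell$. A register is *loaded* if it has been written but not read. If exactly one register is loaded, it alone answers these reads.

A further register $I_0$ consists of $K$ one-instruction units that answer the same reads according to the bits of $b$. It counts as loaded initially. For each $k\ge1$, a routine with first message $\mathit{save}_k$ copies $O_k$ into $I_k$ bit by bit, and then sends $\mathit{saved}_k$.

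*Control.* Order the units as follows:

$$\text{wire cells},\ \ I_1,\ U_1,\ \ I_2,\ U_2,\ \dots,\ I_K,\ U_K,\ \ I_0,\ \ \text{flag}.$$

Let $i_k$ be the number of units preceding $I_k$. Unit $U_k$ has the instructions

$$(\mathit{tick}_k,0,\mathit{save}_k),\qquad(\mathit{saved}_k,i_k,\mathit{start}),\qquad(\mathit{tick}_k,0,\mathit{tick}_{k+1}).$$

The message $\mathit{tick}_{K+1}$ is the *read* message of the extra output bit. The successor is *accept* if that bit is 0, and *end* otherwise. The flag unit has the instruction $(\mathit{accept},0,\mathit{end})$. No cue equals *end*. The initial message is *start*.

We claim the following for $0\le k\le K$. Suppose *start* is sent when the wire cells and $I_1,U_1,\dots,I_k,U_k$ are fresh, and exactly one register is loaded, with a string $y$. Then the run proceeds properly until it sends $\mathit{tick}_{k+1}$. At that time no register is loaded, and the output cells hold $F^{2^k}(y)$ and are unread. No later unit has changed, except in the register that held $y$.

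Base case: For $k=0$, this is one evaluation of $F$.

Induction step: By the claim for $k-1$, the run sends $\mathit{tick}_k$ with output $F^{2^{k-1}}(y)$. Unit $U_k$ has this output saved in $I_k$, makes every unit preceding $I_k$ fresh, and sends *start*. By the claim for $k-1$ again, $\mathit{tick}_k$ is sent with output $F^{2^k}(y)$. Then $U_k$ sends $\mathit{tick}_{k+1}$.

Taking $k=K$, the program is proper, and the flag executes exactly when bit $k_0$ of $F^{2^K}(b)$ is 0. By Lemmas 3 and 4, this happens exactly when the top rung of the flag's positive ladder is a wide segment in the output of GWSA. The whole construction takes polynomial time, and Lemma 3(b) gives the stated property of the starting solution. □

## 5. SAFE WARM STARTS

Our trees use different ratios $r_i/c_i$ on different segments. With two widths this cannot be avoided.

**Lemma 5** *If $g=2$ and $r_i/c_i$ is the same for all segments, GWSA stops within $n+2$ iterations from any start.*

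**Proof:** Within one iteration, a child is re-sized with values of $\mu$ and $C$ no larger, and a value of $R$ no smaller, than those used for its parent. So after every iteration, all descendants of a narrow segment are narrow.

Consider then a narrow segment all of whose ancestors are wide. It was made narrow with the smallest possible value of $R_i$, and it now has the smallest possible value of $C_i$. Hence it stays narrow in the next iteration, and so do its descendants. After the first iteration, the set of narrow segments can therefore only grow. □

For general coefficients, a standard device for monotone systems gives a safe warm start. First run GWSA accepting only re-sizings that narrow a segment, until none remains. Then run ordinary GWSA. By the proof of Lemma 1, the second phase only widens segments. The two phases reach a local optimum within $2n(g-1)+2$ iterations, although it may differ from the one that ordinary GWSA would reach.

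We do not know whether unmodified GWSA can take superpolynomial time on a tree without branches, or with a common ratio $r_i/c_i$ and more than two widths.
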